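# WHICH ORDER STATISTICS PERMIT ADAPTIVE ESTIMATION OF A LOCATION PARAMETER?

Claude

*Autonomous unpublished manuscript*

A necessary and sufficient condition is given on a nonrandom set of ranks for the corresponding order statistics to yield a location estimator that is asymptotically efficient at every symmetric density with finite Fisher information. For observations rounded to a unit $d\to0$, such an estimator exists if and only if $d=o(n^{-1/4})$. When $d$ has exact order $n^{-1/4}$, any efficiency below one can be guaranteed at all these densities, but efficiency one cannot.

*Key words and phrases.* Adaptive estimation, selected order statistics, rounding, information bound.

## 1. Introduction.

A sample $X_1,\dots,X_n$ is drawn from $F(x-\theta)$, where $F$ has an unknown symmetric density $f$. Sacks [9] showed, under tail conditions, that part of the order statistics is enough to estimate $\theta$ as efficiently as if $f$ were known. His ranks are equally spaced and symmetric about the middle of the sample. We determine exactly how far this choice can be relaxed. When Condition Λ below holds, the estimator (1.4) is efficient whenever the Fisher information is finite. When it fails, no estimator is efficient throughout even Sacks's smaller class of densities.

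Adaptation was proposed by Stein [11] and achieved for log-concave densities by van Eeden [15]. Beran [1] and Stone [12] obtained it from the complete sample under minimal conditions; see also Bickel [3]. Recent work concerns tuning parameters (Laha [5]) and finite-sample rates (Compton and Valiant [4], Wang and Gao [16]). The estimator of [16], like that of [9], combines symmetric pairs of order statistics. For known $f$, Ogawa's theory [7] shows that it suffices for the selected quantiles to become dense. Bhattacharya [2] obtained almost efficient estimators of a shift by grouping the data.

Ritov and Bickel [8] found other semiparametric models whose information bounds are unattainable, and Tang, Banerjee and Kosorok [13] found a critical grid width for current status data. Rounding biases of order $d^2$ go back to Sheppard [10], so the sufficiency of $d=o(n^{-1/4})$ is to be expected. The main contributions here are the criterion for arbitrary ranks, the lower bounds, and the behavior at the boundary. The lower bounds concern fixed densities and do not assume equivariance or regularity of the estimator.

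Put $Q=F^{-1}$ and $h=f\circ Q$, with $h(0)=h(1)=0$. We use two classes.

- $\mathcal F$ consists of the symmetric, absolutely continuous densities with $I=\int f'^2/f<\infty$.
- $\mathcal F_0$ consists of the $f\in\mathcal F$ for which $h>0$ on $(0,1)$ and $h'$ is continuous and positive on some interval $[0,\alpha]$. These densities satisfy Assumption A of [9].

A sequence of estimators $T_n$ is *adaptive* on a class if, for every $\theta$ and every $f$ in the class,

$$n^{1/2}(T_n-\theta)\to N(0,1/I)\quad\text{in distribution.}\tag{1.1}$$

Dependence on $n$ is usually omitted from the notation. Write $X(t)$ for the order statistic of rank $(n+1)t$. A *design* is a nonrandom set $S$ of levels $i/(n+1)$, $1\le i\le n$, and only the $X(t)$ with $t\in S$ are observed. Its *mesh* $d$ is the largest gap in $S\cup\{0,1\}$.

Fold the design at $\frac12$, setting
$$A=\{t\in S:t<\tfrac12\},\qquad B=\{1-t:t\in S,\ t>\tfrac12\}.$$
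Give the points of $A$ the sign $\sigma=+1$ and those of $B$ the sign $\sigma=-1$. List them in increasing order, entering a common point twice, with $+$ first. For an entry $z$, let $z^*\in S$ be its original level.

A *crossing* is a pair of consecutive entries of opposite sign. Let $D$ be their distance. The *companions* of a crossing are the other entries from the preceding crossing through the following one, inclusive; if one of these is missing, go to the end of the list. For a companion, let $\delta$ be its distance from the member of the crossing with the same sign. The *weight* of the crossing is

$$\omega=\max_{\text{companions}}\frac1{D^2(nD+n\delta+\delta^{-1})}.\tag{1.2}$$

We set $\omega=\infty$ if $D=0$, and otherwise take an empty maximum to be $0$. Let $\Lambda_n(J)$ be the total weight of the crossings contained in $J$.

**Condition Λ.** $\Lambda_n(J)\to\infty$ for every nondegenerate interval $J\subset(0,\frac12)$.

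Every symmetric design with mesh tending to $0$ satisfies this condition, however slowly its size grows. On the other hand, let $A$ and $B$ fill alternate intervals of length $n^{-1/10}$, separated by empty intervals of length $n^{-1/5}$. This design keeps $(\frac12-o(1))n$ order statistics and its mesh tends to $0$, but $\Lambda_n(J)=O(n^{-3/10})$.

To define the estimator, assume Condition Λ. For a crossing $\nu$ with $D>0$, choose a companion $c$ attaining (1.2). Let $a$ be the member of the crossing with the sign of $c$, let $b$ be the other, and put

$$M_\nu=\frac12\Big[X(a^*)+X(b^*)+\frac{b-a}{c-a}\big(X(c^*)-X(a^*)\big)\Big].\tag{1.3}$$

Given $t\in(0,\frac12)$, choose intervals $J_n$ shrinking to $t$ so slowly that $\Lambda_n(J_n)\to\infty$. Let $M(t)=M(1-t)$ be the average of the $M_\nu$ over the crossings in $J_n$, with weights proportional to $\omega_\nu$. If one of them has $D=0$, use its midrange $\frac12(X(a^*)+X(b^*))$ instead.

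Let $\hat h$ be the estimate of $h$ in Lemma 1. For odd $m$, put $\lambda=m^{-1/4}$, $\hat h_j=\hat h(j/m)$, $\hat g_j=(\hat h_j-\lambda)^+$ and $M_j=M(j/m)$, with $M_0=M_m=0$. Define

$$\tilde\theta_n=\frac{\sum_{0}^{m-1}(\hat g_{j+1}-\hat g_j)(\hat h_{j+1}M_{j+1}-\hat h_jM_j)}{\sum_0^{m-1}(\hat g_{j+1}-\hat g_j)(\hat h_{j+1}-\hat h_j)},\tag{1.4}$$

where $m\to\infty$ slowly, at a rate that does not depend on $\theta$ or $f$.

The form of (1.4) is taken from [9]. The new ingredient is (1.3), which replaces a missing mirror image by linear interpolation or extrapolation. In units of $1/n$, this adds a variance of order $D^2/\delta$ and a squared bias controlled by $nD^2(D+\delta)$. These are the terms in (1.2).

**THEOREM 1.** *If Condition Λ holds, $\tilde\theta_n$ is adaptive on $\mathcal F$. If it fails, no estimator based on $\{X(t):t\in S\}$ is adaptive on $\mathcal F_0$.*

More can be said in two equally spaced schemes, in both of which we assume $d\to0$.

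**(G)** The design consists of the points $\frac12+\rho+jd$, $j\in\mathbb Z$, in $(0,1)$, assumed to be multiples of $1/(n+1)$. Put $D=\operatorname{dist}(2\rho,d\mathbb Z)$ and $\kappa=n^{1/2}dD$. A symmetric grid, as in [9], has $D=0$.

**(R)** Only the rounded values $\lceil X_i/d\rceil$ are observed. Put $\kappa=n^{1/2}d^2$. Here asymmetry cannot be avoided, since $\theta$ is unknown.

**THEOREM 2.** *In each of the schemes* (G) *and* (R) *the following hold.*

(a) *If $\kappa\to0$, some estimator is adaptive on $\mathcal F$.*

(b) *If $0<\limsup\kappa<\infty$, no estimator is adaptive on $\mathcal F_0$. However, for each $\varepsilon>0$ there is a $T_n$ such that, for every $\theta$ and $f\in\mathcal F$, $n^{1/2}(T_n-\theta)$ has a centered normal limit with variance at most $(1+\varepsilon)/I$.*

(c) *If $\limsup\kappa=\infty$, then for every $T_n$ there are $\theta$ and $f\in\mathcal F_0$ at which $n^{1/2}(T_n-\theta)$ is not bounded in probability.*

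Section 2 contains the tools, and Sections 3 and 4 the proofs. For necessity in Theorem 1, Lemma 6 constructs a symmetric perturbation that looks asymmetric on the design, Lemma 2 shows that it is contiguous, and Lemma 3 turns the resulting bias into a failure at a fixed density.

## 2. Preliminaries.

We write $\|\cdot\|$ for the $L_2$ norm and $C$ for constants. Symmetry and antisymmetry on $[0,1]$ refer to the point $\frac12$. For $f\in\mathcal F$, the function $h$ is absolutely continuous with $h'=(f'/f)\circ Q$, and

$$f=h\circ F,\qquad \|h'\|^2=I,\qquad |h(t)-h(s)|\le(I|t-s|)^{1/2}.\tag{2.1}$$

Where $h>0$, we have $Q'=q=1/h$.

Write $X_i=\theta+Q(U_i)$ with independent uniform $U_i$. Let $U(t)$ be their order statistics, interpolated linearly with $U(0)=0$ and $U(1)=1$. Put $W(t)=n^{1/2}(U(t)-t)$ and $R=1+\sup|W|$. The process $W$ converges weakly to a Brownian bridge $W^0$, and its sum with the uniform empirical process is uniformly $o_p(1)$. The Dvoretzky–Kiefer–Wolfowitz inequality and the covariances of uniform spacings give

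$$ER^2=O(1),\qquad E\Big(\int k\,dW\Big)^2\le\|k\|^2\tag{2.2}$$

for nonrandom step functions $k$ with jumps at multiples of $1/(n+1)$.

If $g(0)=g(1)=0$ and $g'\in L_2$, put $Z(g)=-n^{-1/2}\sum g'(U_i)$, so that $EZ(g)^2=\|g'\|^2$. If $g$ is a polygon with fixed knots $s_j$, and $c_j=g'(s_j-)-g'(s_j+)$, then

$$Z(g)=\sum c_jW(s_j)+o_p(1),\qquad \sum c_j\chi(s_j)=\int g'\chi'\tag{2.3}$$

for absolutely continuous $\chi$ vanishing at $0$ and $1$.

We use two standard results. Fix $\theta$ and $f$. Suppose that, for each real $x$, the law of $n^{1/2}(T_n-\theta_n)$ under $\theta_n=\theta+xn^{-1/2}$ tends to $N(0,1/I)$. Then Hájek's characterization of efficient estimators ([14], Lemma 8.14) gives

$$n^{1/2}(T_n-\theta)=Z(h)/I+o_p(1).\tag{2.4}$$

Next, replace $F$ by $G_n=F-n^{-1/2}\chi(F)$, where $\chi$ is smooth with compact support in $(0,1)$. The log likelihood ratio is $Z(\chi)-\frac12\|\chi'\|^2+o_p(1)$. By Le Cam's third lemma, (2.4) implies that under $G_n$

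$$n^{1/2}(T_n-\theta)\to N\Big(I^{-1}\int\chi'h',\ I^{-1}\Big).\tag{2.5}$$

A statistic whose formula is undefined is given the value $0$.

**LEMMA 1.** *For a design with mesh $d\to0$, and in scheme* (R), *there is a symmetric polygon $\hat h$, computed from the data and vanishing at $0$ and $1$, such that $\|\hat h'-h'\|=o_p(1)$ for each $\theta$ and $f\in\mathcal F$. Moreover, for each $K$, $\sup|\hat h-h|=o_p(1)$ uniformly in $\theta$ and over $I\le K$.*

PROOF. The empirical distribution function $\hat F$ is known at the retained order statistics, or at the multiples of $d$. With $\gamma=(d+n^{-1/2})^{1/2}$, its values at these points leave gaps of size $O_p(\gamma^2)$.

For $t\le\frac12$, choose such points $x,y$ at which $\hat F$ is nearest to $t$ and $t+\gamma$. By the mean value theorem and (2.1), uniformly in $t$ and $\theta$ and over $I\le K$,
$$\frac{\hat F(y)-\hat F(x)}{y-x}=h\big(t+O_p(\gamma)\big)\big(1+O_p(\gamma)\big)=h(t)+O_p(\gamma^{1/2}).$$
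Use these estimates at $t=j/p\in(0,\frac12]$, where $p=\lfloor\gamma^{-1/4}\rfloor$, then reflect and interpolate. The slopes differ by $O_p(\gamma^{1/4})$ from the cell averages of $h'$, and those averages converge to $h'$ in $L_2$. The uniform assertion follows from (2.1). ∎

For a design $t_1<\dots<t_k$, with $t_0=0$ and $t_{k+1}=1$, put
$$\mathcal E(u)=\sum_{i=1}^{k+1}\frac{(u(t_i)-u(t_{i-1}))^2}{t_i-t_{i-1}}.$$

**LEMMA 2.** *Let $u(0)=u(1)=0$ and $|u'|\le\frac12$, with $u'$ absolutely continuous. Put $V_i=U(t_i)$. The Kullback–Leibler divergence of the law of $(V_i+u(V_i))_{i\le k}$ with respect to that of $(V_i)_{i\le k}$ is at most $C(n\mathcal E(u)+\|u''\|^2)$, with $C$ absolute.*

PROOF. Let $m_i=(n+1)(t_i-t_{i-1})$. The density of $(V_i)$ is proportional to $\prod(v_i-v_{i-1})^{m_i-1}$. Let $x_i$ and $y_i$ be the difference quotients of $u$ on $[V_{i-1},V_i]$ and $[t_{i-1},t_i]$. With $su$ in place of $u$, $|s|\le1$, the divergence is
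$$-E\Big[\sum_1^{k+1}(m_i-1)\log(1+sx_i)+\sum_1^k\log(1+su'(V_i))\Big].$$
It has a minimum at $s=0$, so its term linear in $s$ vanishes. Now $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$, and $(u'(V_i)-x_i)^2\le\int_{V_{i-1}}^{V_i}u''^2$. The divergence at $s=1$ is therefore at most
$$2E\sum m_ix_i^2+2\|u''\|^2.$$

Let $V(t)$ be the polygon through the points $(t_i,V_i)$. Then $x_i$ is the mean of $u'(V(t))$ on $[t_{i-1},t_i]$, and $|V(t)-t|\le r=Rn^{-1/2}$. Hence
$$\frac{\sum m_i(x_i-y_i)^2}{n+1}\le\int_0^1\big(u'(V(t))-u'(t)\big)^2dt\le r\int_0^1\!\!\int_{|x-t|\le r}u''(x)^2\,dx\,dt\le2r^2\|u''\|^2.$$
Since $\sum m_iy_i^2=(n+1)\mathcal E(u)$, the lemma follows from (2.2). ∎

Fix $0<\alpha<\frac12$. Consider the Banach space of symmetric, absolutely continuous $h$ with $h(0)=0$, $h'\in L_2$ and $h'$ continuous on $[0,\alpha]$, normed by
$$\|h\|_*=\|h'\|+\max_{[0,\alpha]}|h'|.$$
Let $\mathcal H$ be the open subset where $h>0$ on $(0,1)$ and $h'>0$ on $[0,\alpha]$. Each $h\in\mathcal H$ determines an $f\in\mathcal F_0$ through $Q(t)=\int_{1/2}^t1/h$. By Scheffé's lemma, the law $P_{\theta,h}$ of the sample is continuous in total variation on $\mathbb R\times\mathcal H$.

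Let $J\subset(\alpha,\frac12)$ be a nondegenerate compact interval. Suppose $u_n$ is antisymmetric and supported in $J\cup(1-J)$, with $u_n''\in L_2$ and $u_n'\to0$ uniformly. Put $\Gamma(t)=t+u_n(t)$. For large $n$ the quantile function $Q\circ\Gamma$ corresponds to $h_n=h(\Gamma)/\Gamma'\in\mathcal H$, and
$$h_n'=h'(\Gamma)-h(\Gamma)u_n''/\Gamma'^2.$$
Approximation of $h'$ by continuous functions shows that $h'(\Gamma)\to h'$ in $L_2$. Thus

$$\limsup\|h_n-h\|_*\le(\max h)\limsup\|u_n''\|.\tag{2.6}$$

**LEMMA 3.** *Let $T_n$ be adaptive on $\mathcal F_0$. For all $(\theta,h)$ in a residual subset of $\mathbb R\times\mathcal H$:*

(i) *there are $r>0$ and $N$ such that $P_{\theta,h_1}[T_n\le\theta]\ge\frac14$ whenever $n\ge N$ and $\|h_1-h\|_*<r$;*

(ii) *the expansion* (2.4) *holds;*

(iii) *there are smooth symmetric $\chi$, supported in the interior of $J\cup(1-J)$, with $\int\chi'h'=I^{1/2}$ and $\max|\chi|$ arbitrarily small.*

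PROOF. We use a category argument, in the tradition of Le Cam and Schwartz [6]. The functions
$$\beta_n(\theta,h)=\sup_y\big|P_{\theta,h}[T_n\le y]-\Phi\big((nI)^{1/2}(y-\theta)\big)\big|$$
are continuous and tend to $0$ pointwise. For each $i$, the closed sets $\{\sup_{n\ge N}\beta_n\le1/i\}$, $N\ge1$, cover the space. By Baire's theorem the union of their interiors is dense.

Take a point lying in this union for every $i$. The case $i=4$ gives (i). Also $\beta_n\to0$ along every sequence converging to the point, which gives (ii).

If (iii) fails, then for some integer $N$ we have $|\int\chi'h'|\le N\max|\chi|$ for all smooth symmetric $\chi$ with the stated support. The set of such $h$ is closed. If it contained a ball, perturbing the center in the direction $\chi$ would give $\|\chi'\|\le C\max|\chi|$ for all these $\chi$, which is false. So (iii) fails only on a set of the first category. ∎

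For $\chi$ as in (iii), the limit law in (2.5) gives the negative half-line probability $\Phi(-1)<\frac14$. To contradict (i), it therefore suffices to obtain (2.5), along a subsequence, under *symmetric* distributions with $\|h_n-h\|_*<r$.

## 3. Proof of Theorem 1.

Under Condition Λ every fixed subinterval of $(0,\frac12)$ eventually contains a crossing. The mesh therefore tends to $0$ and Lemma 1 applies. Sufficiency follows from the next two lemmas.

**LEMMA 4.** *Under Condition Λ, for each $t\in(0,\frac12)$ and each $K$,*

$$n^{1/2}(M(t)-\theta)=\frac{W(t)+W(1-t)}{2h(t)}+o_p(1)\tag{3.1}$$

*uniformly in $\theta$ and over the $f\in\mathcal F$ with $I\le K$ and $h(t)\ge1/K$.*

PROOF. By (2.1), $q$ and $\int q'^2$ are bounded on a neighborhood of $t$, with bounds and neighborhood depending only on $K$ and $t$. The crossings in $J_n$ and their companions converge to $t$, because crossings become dense. So, with probability tending to $1$, all arguments of $q$ below lie in this neighborhood or its mirror image.

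If a crossing has $D=0$, (3.1) is immediate. Otherwise put $\Lambda=\Lambda_n(J_n)$ and $p_\nu=\omega_\nu/\Lambda$, so that $\sum p_\nu^2/\omega_\nu=1/\Lambda$.

For each crossing, let $\bar q$ be the mean of $q$ between $a$ and $b$, and $\tilde q$ its mean between $U(a^*)$ and $U(c^*)$. Put
$$1+\xi=\frac{U(c^*)-U(a^*)}{c^*-a^*}\ge0.$$
Then $E\xi=0$, and $E(1+\xi)^2\le3$ by (2.2). Antisymmetry of $Q$ gives, with nonrandom signs,

$$2(M_\nu-\theta)=\sum_{z=a,b}\big[Q(U(z^*))-Q(z^*)\big]\pm D\bar q\xi\pm D(\tilde q-\bar q)(1+\xi).\tag{3.2}$$

The first term, multiplied by $n^{1/2}$, is $q(t)(W(t)+W(1-t))+o_p(1)$ uniformly in $\nu$. We show that the weighted averages of the other two are $o_p(n^{-1/2})$.

Let $H_\nu$ be the smallest interval containing $a,b,c$. By the definition of a companion, almost every point belongs to at most three $H_\nu$. The average of the second terms is $n^{-1/2}\int k\,dW$, where $k$ is a sum of indicators of the intervals between $a^*$ and $c^*$, with coefficients $\pm p_\nu D\bar q/\delta$. Thus
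$$\|k\|^2\le C\sum p_\nu^2D^2/\delta\le C/\Lambda\to0,$$
and (2.2) applies.

For the third term, widen $H_\nu$ by $Rn^{-1/2}$ on each side to obtain $H_\nu^+$. Since $q$ is symmetric,
$$|\tilde q-\bar q|^2\le|H_\nu^+|\int_{H_\nu^+}q'^2.$$
This is uniformly $o_p(1)$, so the crossings with $D\le n^{-1/2}$ contribute $o_p(n^{-1/2})$.

The remaining crossings span nonoverlapping intervals longer than $n^{-1/2}$. Almost every point therefore lies in at most $2R+6$ of their $H_\nu^+$. They also satisfy $nD^2|H_\nu^+|\le3R/\omega_\nu$. By the Cauchy–Schwarz inequality, $n$ times the square of their contribution is at most
$$CR(2R+6)\sum p_\nu^2(1+\xi_\nu)^2/\omega_\nu=O_p(1/\Lambda).\qquad∎$$

**LEMMA 5.** *Suppose $\hat h$ satisfies the conclusions of Lemma 1 and the statistics $M(t)$ satisfy that of Lemma 4. Then* (1.4) *is adaptive on $\mathcal F$ for a suitable sequence $m\to\infty$.*

PROOF. First fix $m$, and restrict $f$ by $I\le m^{1/2}/16$. Consecutive values $h_j=h(j/m)$ then differ by at most $\lambda/4$. Let $g$ be the polygon with values $g_j=(h_j-\lambda)^+$, put $c_j=m(2g_j-g_{j-1}-g_{j+1})$, and define $\hat c_j$ likewise. Summation by parts gives
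$$n^{1/2}(\tilde\theta_n-\theta)=\frac{\sum\hat c_j\hat h_j\,n^{1/2}(M_j-\theta)}{\sum\hat c_j\hat h_j}.$$
When $\sup|\hat h-h|<\lambda/4$, both $c_j$ and $\hat c_j$ vanish unless $h_j\ge\lambda/2$. By (3.1), (2.3) and symmetry, the numerator is $Z(g)+o_p(1)$ and the denominator is $\int g'h'+o_p(1)$, uniformly over the restricted class.

Choose increasing $N_m$ so that, for $n\ge N_m$, both remainders are at most $1/m$ with probability at least $1-1/m$ throughout this class. At sample size $n$, use the largest odd $m$ with $N_m\le n$.

Any fixed $f\in\mathcal F$ eventually belongs to the class. Also $g'$ consists of the cell averages of $h'1\{h>\lambda\}$, so $g'\to h'$ in $L_2$. This proves (2.4), and hence (1.1). ∎

Necessity rests on the fact that, when $\Lambda_n(J)$ is bounded, the signs can be nearly interpolated with little curvature.

**LEMMA 6.** *Let $J\subset(0,\frac12)$ be a compact interval. Suppose that, along a subsequence, the mesh tends to $0$ and $\Lambda_n(J)\le K$. For large $n$ in the subsequence there is a $w\in C^2(J)$ such that, with $e(z)=\sigma(z)w(z)-1$ at the entries in $J$,*

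$$\int_Jw''^2\le CKn,\qquad\max|e|\to0,\qquad\sum\frac{(e(z')-e(z))^2}{z'-z}\le CK.\tag{3.3}$$

*The sum runs over consecutive points $z<z'$ of $A\cap J$ and over those of $B\cap J$, and $C$ is absolute.*

PROOF. The entries $z_1<\dots<z_N$ in $J$ are distinct, since $\Lambda_n(J)<\infty$. Given values at these points, let $r_i$ be the change of slope at $z_i$ of the interpolating polygon. The natural cubic spline $w$ through the values, extended linearly, satisfies

$$\int w''^2\le6\sum_{i=2}^{N-1}\frac{r_i^2}{z_{i+1}-z_{i-1}}.\tag{3.4}$$

Indeed, $w''$ is piecewise linear, so $\int w''^2\ge\frac16\sum w''(z_i)^2(z_{i+1}-z_{i-1})$. Integration by parts gives $\int w''^2=\sum w''(z_i)r_i$, and the Cauchy–Schwarz inequality yields (3.4).

For a crossing $a<b$ in $J$, let $\mu$ be the minimum of $n\delta+\delta^{-1}$ over its companions, so that $1/\omega=D^2(nD+\mu)$. Call the crossing *ordinary* if $\mu\le8nD$. In that case

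$$D^{-3}\le9n\omega.\tag{3.5}$$

Otherwise call it *isolated*, and put $L=\mu/(2n)$ and $\ell=2/\mu$. Then

$$L>4D,\qquad (D^2L)^{-1}\le4n\omega,\qquad \ell/D^2\le4\omega.\tag{3.6}$$

In particular $\ell/D\le4KD\to0$ uniformly, so we may assume $\ell<D$.

Every companion of an isolated crossing has $\delta\le\ell$ or $\delta\ge L$. Define the *block* of the crossing to consist of $a$, $b$ and the companions with $\delta\le\ell$. To the right of $b$, all entries through the first one of opposite sign are companions. That first one has $\delta>D$, and so lies at or beyond $a+L$. The same reasoning applies to the left of $a$.

It follows that a block consists of consecutive entries and contains only one crossing. Its internal gaps are at most $D$, while its two bordering gaps are at least $L-D-\ell>L/2>D$. Distinct blocks are disjoint. Otherwise each would contain a bordering gap of the other, and each would have the larger $D$.

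For an ordinary crossing, let $y_\nu$ be $0$ at the entries up to $a$ and $1$ at those from $b$ on. For an isolated crossing use the same values, except that $y_\nu(z)=(z-a)/D$ on its block. Let $w$ be the spline through
$$y=\sigma(z_1)+2\sum_\nu\sigma(b_\nu)y_\nu .$$

In the ordinary case, the polygon of $y_\nu$ changes slope only at $a$ and $b$. In the isolated case, it does so only at the ends of the bordering gaps. Each change is at most $2/D$ in size, and the corresponding denominator in (3.4) is at least $D$ or $L/2$, respectively. Each $z_i$ is involved for at most six crossings. Thus (3.4)–(3.6) give $\int w''^2\le Cn\sum\omega_\nu\le CKn$.

Finally, $e$ vanishes outside the blocks. On a block it equals $2/D$ times the distance from $[a,b]$, so $0\le e\le2\ell/D\to0$. Pairs within a block contribute at most $8\ell/D^2$ to the sum in (3.3). At most four pairs leave the block, and each has length at least $L/2>\ell$. Using $(e(z')-e(z))^2\le e(z')^2+e(z)^2$, we charge the block at most $4\ell/D^2$ for each of them. The last inequality of (3.6) completes the proof. ∎

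Now suppose that Condition Λ fails and that $T_n$, based on the design, is adaptive on $\mathcal F_0$. Pass to a subsequence on which $\Lambda_n(J)\le K$ for some nondegenerate compact $J\subset(0,\frac12)$.

If the mesh does not tend to $0$, a further subsequence leaves a fixed open interval free of levels. Choose a new $J$ so that $J$ or $1-J$ lies in that interval, and apply Lemma 3 with $\alpha<\min J$. Form $G_n$ from the half of $\chi$ supported in the free interval. With probability tending to $1$, $G_n^{-1}(U(t))=Q(U(t))$ for all $t\in S$, so the limit law of $T_n$ is unchanged. But (2.5) gives it the mean $\frac12I^{-1/2}$, a contradiction.

We may therefore assume that the mesh tends to $0$. Take $\alpha<\min J$, take $(\theta,h)$, $r$ and $\chi$ from Lemma 3, and take $w$ from Lemma 6. Put $u=n^{-1/2}\chi w$ on $J$, extend it antisymmetrically to $1-J$, and set it equal to $0$ elsewhere.

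By (3.3), the derivatives of $n^{-1/2}w$ are equicontinuous. The functions themselves tend to $0$ at the entries, which become dense in $J$. Hence $n^{-1/2}w\to0$ in $C^1(J)$, and
$$\max|u'|\to0,\qquad\limsup\|u''\|\le CK^{1/2}\max|\chi|.$$
Let $h_n$ correspond to the quantile function $Q(t+u(t))$. By (2.6), we can fix $\chi$ so small that $\|h_n-h\|_*<r$ for large $n$.

At a design level $t=z^*$ with $z\in J$ we have

$$n^{1/2}u(t)=\chi(t)(1+e(z)),\tag{3.7}$$

and at all other levels $u=\chi=0$. So (3.3) gives $n\mathcal E(u)=O(1)$.

Let $P$ and $P'$ be the laws of the observed order statistics under $(\theta,h)$ and $(\theta,h_n)$. By Lemma 2, the divergence of $P'$ with respect to $P$ is bounded by some $C_1$. Consequently, for every event $E$,

$$P'(E)\le\frac{C_1+\log2}{\log(1/P(E))}.\tag{3.8}$$

Fix $m$, and let $g$ be the polygon interpolating $h$ at the points $j/m$, with $c_j$ as in (2.3). Let $t_j$ be the design level nearest $j/m$, and put
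$$Y=n^{1/2}\sum c_j\big(F(X(t_j)-\theta)-t_j\big).$$
Under $P$, $Y=Z(g)+o_p(1)$. Thus (2.4) gives, for $\eta>0$,

$$\limsup P\big[|In^{1/2}(T_n-\theta)-Y|>\eta\big]\le\|g'-h'\|^2/\eta^2.\tag{3.9}$$

Under $P'$, $F(X(t)-\theta)$ is represented by $U(t)+u(U(t))$. By (3.7) and $\max|u'|\to0$, we have $n^{1/2}u(U(t_j))=\chi(j/m)+o_p(1)$. So under $P'$ the limit law of $Y$ is $N(\int g'\chi',\|g'\|^2)$.

The constant in (3.8) does not depend on $m$. Apply (3.8) to the event in (3.9), let $m\to\infty$, and then let $\eta\to0$. This shows that (2.5) holds under $P'$, contradicting Lemma 3(i). Theorem 1 is proved.

## 4. Proof of Theorem 2.

In scheme (G), $\Lambda_n(J)=\infty$ for large $n$ if $D=0$. If $D>0$, the signs alternate, the gaps are $D$ and $d-D$, and every companion has $\delta=d$. Hence $\Lambda_n(J)$ has exact order
$$\frac{|J|}{d}\cdot\frac1{D^2(nd+d^{-1})}=\frac{|J|}{\kappa^2+D^2}.$$
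For (G), part (a) and the negative half of (b) now follow from Theorem 1.

Call $\psi$ a *weight function* if it is smooth and symmetric, has compact support in $(0,1)$, and has integral $1$.

**LEMMA 7.** *Let $\kappa$ be bounded. In either scheme, each weight function $\psi$ has a statistic $T(\psi)$ such that*

$$n^{1/2}(T(\psi)-\theta)=\int\psi W/h+o_p(1)\tag{4.1}$$

*whenever $f\in\mathcal F$ and $h>0$ on the support of $\psi$. In scheme* (R) *with $\kappa\to0$, this holds uniformly in $\theta$ and over the $f$ with $I\le K$ and $h\ge1/K$ on that support.*

PROOF. In (G), take $T(\psi)=\sum_S\psi(t)X(t)/\sum_S\psi(t)$. Its random part gives a Riemann sum for the integral in (4.1). It remains to bound $d\sum_S\psi(t)Q(t)$.

The function $k(x)=(\psi Q)(\frac12+x)$ is odd and supported in $(-\frac12,\frac12)$, and $k''\in L_2$. Put $b_l=\int k''(x)e^{-2\pi ilx/d}dx$. Poisson summation and the inequality $|\sin(2\pi l\rho/d)|\le\pi lD/d$ give
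$$\Big|d\sum_jk(\rho+jd)\Big|\le2\sum_{l\ge1}\Big(\frac d{2\pi l}\Big)^2|b_l|\,\frac{\pi lD}{d}\le dD\Big(\sum_{l\ge1}|b_l|^2\Big)^{1/2}.$$
The last sum is at most $2\|k''\|^2$, by Bessel's inequality on an interval whose length is a multiple of $d$ in $[1,2]$. It tends to $0$ when $k''$ is smooth with compact support, and hence in general by $L_2$ approximation. The bias is therefore $o(dD)=o(n^{-1/2})$.

In (R), put $\Psi(t)=\int_0^t\psi$ and
$$T(\psi)=\sum_j(j-\tfrac12)d\,\big[\Psi(\hat F(jd))-\Psi(\hat F((j-1)d))\big].$$
Let $T_0$ be the same expression with $F(\cdot-\theta)$ in place of $\hat F$. The function $k=(\psi h)\circ F$ is even, has compact support and integral $1$, and satisfies $\int|k'|\le C_\psi I^{1/2}$. Let $B_2$ be the periodic extension of $x^2-x+\frac16$ from $[0,1]$. Integration by parts gives
$$T_0-\theta=\tfrac12d^2\int B_2(x/d)\,k'(x-\theta)\,dx.$$
This is $O(d^2)$ uniformly. Since $B_2$ has mean $0$, it is $o(d^2)$ for fixed $(\theta,f)$ by the Riemann–Lebesgue lemma.

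Summation by parts gives
$$T(\psi)-T_0=-d\sum_j\big[\Psi(\hat F(jd))-\Psi(F(jd-\theta))\big].$$
With probability tending to $1$, the nonzero terms have $F(jd-\theta)$ in a fixed neighborhood of the support of $\psi$ on which $h$ is bounded below. There are $O(1/d)$ such terms. Taylor's formula now gives
$$n^{1/2}(T(\psi)-T_0)=d\sum_j(\psi W)(F(jd-\theta))+o_p(1)=\int\psi W/h+o_p(1),$$
with the stated uniformity. ∎

*Part* (a) *for* (R). Given $t$, choose nonnegative weight functions $\psi_i$ supported within $1/i$ of $\{t,1-t\}$. Put $K_i=(i/4)^{1/3}$. If $I\le K_i$ and $h(t)\ge1/K_i$, then $h\ge1/(2K_i)$ on the support of $\psi_i$. Let $i$ increase with $n$ so slowly that the remainder in (4.1) tends to $0$ uniformly over these classes. Then $M(t)=T(\psi_i)$ satisfies the conclusion of Lemma 4, and Lemma 5 applies.

*The positive half of* (b). Work in the space of symmetric functions $\phi$ vanishing at $0$ and $1$, with norm $\|\phi'\|$. For a weight function $\psi$, let $O_\psi$ be the open set of $\phi$ that are positive on its support and satisfy
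$$\|\phi'\|^2\operatorname{Var}\Big(\int\psi W^0/\phi\Big)<1+\varepsilon.$$

These sets cover every $h$ arising from $\mathcal F$. To see this, smooth $(h-\lambda)^+$ for small $\lambda$. This gives a symmetric $g$, compactly supported in $\{h>0\}$, with $\|g'-h'\|$ small. The function $-hg''/\int g'h'$ has integral $1$ and gives the variance $\|g'\|^2/(\int g'h')^2$, which is close to $1/I$. Smoothing this function gives a suitable $\psi$.

On $\bigcup O_\psi$ take a locally finite continuous partition of unity $\{\pi_i\}$, with the support of $\pi_i$ contained in some $O_{\psi_i}$. Put $T_n=\sum\pi_i(\hat h)T(\psi_i)$. By Lemmas 1 and 7,
$$n^{1/2}(T_n-\theta)\to\sum_i\pi_i(h)\int\psi_iW^0/h$$
in distribution. The sum is finite and centered normal. By convexity its variance is at most $(1+\varepsilon)/I$.

*The negative half of* (b) *for* (R). Suppose $T_n$ is adaptive on $\mathcal F_0$, and pass to a subsequence with $\kappa\ge\kappa_0>0$. Since $d\to0$, the set of $\theta$ with $|\sin(2\pi\theta/d)|>\frac12$ infinitely often is residual. Choose $(\theta,h)$ as in Lemma 3 with $\theta$ in this set, and keep only those $n$. The odd function

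$$w(x)=-\frac{\sin(2\pi x/d)}{\sin(2\pi\theta/d)}\tag{4.2}$$

equals $1$ at every point $jd-\theta$.

Put $v=n^{-1/2}\chi\cdot(w\circ Q)$. Differentiation gives
$$\max|v'|\to0,\qquad \limsup\|v''\|\le C_h\max|\chi|/\kappa_0.$$
The same bounds hold for $u_n$, where $t+u_n(t)$ is the inverse of $t-v(t)$. Thus $F_n=F-v(F)$ is a symmetric distribution function for large $n$. By (2.6) it eventually has $\|h_n-h\|_*<r$, provided $\chi$ is small enough.

But $F_n$ agrees with $G_n=F-n^{-1/2}\chi(F)$ at every point $jd-\theta$, so the rounded data have the same law under both. Then (2.5) contradicts Lemma 3(i).

*Part* (c). Suppose $n^{1/2}(T_n-\theta)$ is bounded in probability at every point of $\mathbb R\times\mathcal H$. The closed sets
$$\big\{(\theta,h):P_{\theta,h}[n^{1/2}|T_n-\theta|\le K]\ge0.9\text{ for all }n\big\},\qquad K=1,2,\dots,$$
cover the space, so one of them has an interior point $(\theta,h)$. We may take $h$ smooth on $[0,1]$, since such functions are dense. Pass to a subsequence with $\kappa\to\infty$, and put $\eta=3Kn^{-1/2}$.

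It suffices to find two sequences converging to $(\theta,h)$ whose locations differ by $\eta$ and whose data laws differ by $o(1)$ in total variation. Two disjoint events would then each have probability at least $0.9-o(1)$ under the same law.

In (G), put
$$w(t)=\frac{\sin(2\pi(t-\frac12)/d)}{\sin(2\pi\rho/d)}.$$
This function is antisymmetric and equals $1$ on $S$. Since $|\sin(2\pi\rho/d)|\ge2D/d$, we have $\eta w\to0$ in $C^2[0,1]$. The quantile function $Q+\eta w$ corresponds to $h_n=h/(1+\eta hw')$, which tends to $h$ in $C^1[0,1]$. Moreover,
$$Q(t)+\eta w(t)-\eta=Q(t+u(t)),\qquad u(t)=F\big(Q(t)+\eta(w(t)-1)\big)-t.$$
The map $(t,y)\mapsto F(Q(t)+y)$ is the flow of the smooth vector field $h$, so it extends smoothly to $[0,1]\times\mathbb R$. Therefore $u\to0$ in $C^2[0,1]$, and $u$ vanishes on $S\cup\{0,1\}$. By Lemma 2 and Pinsker's inequality, $(\theta-\eta,h_n)$ and $(\theta,h)$ are the required sequences.

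In (R), choose the interior point so that $|\sin(2\pi\theta/d)|>\frac12$ along a further subsequence, and take $w$ from (4.2). Let $\phi_n$ be smooth and even, equal to $1$ on $[-n,n]$ and to $0$ outside $[-n-1,n+1]$, with bounded $C^2$ norm. Put $\tau(x)=x-\eta\phi_n(x)w(x)$ and $F_n=F\circ\tau$.

Then $\tau$ is odd, and $\tau'\to1$ and $\tau''\to0$ uniformly. We have
$$h_n'(t)=h'(t)\tau'(x)+\tau''(x)/\tau'(x),\qquad x=F_n^{-1}(t),$$
and $h_n=h$ near the endpoints. So $h_n\to h$ in $\mathcal H$.

At all points $x=jd-\theta$ in $[-n,n]$ we have $F_n(x)=F(x-\eta)$. Since $F$ has exponentially decreasing tails, the chance that any observation falls outside the corresponding cells tends to $0$. Hence $(\theta,h_n)$ and $(\theta+\eta,h)$ are the required sequences. Theorem 2 is proved.
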